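\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the oracle property in\\ subgroup analysis via M-regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cheng and Feng (2020) says that the oracle estimate is, with probability tending to one, a local minimizer of an M-regression criterion with concave fusion and sparsity penalties. We give a short proof that treats smooth and nonsmooth convex losses alike and keeps the original conditions on the design, dimensions, signals and tuning parameters. Its only probabilistic tools are the inequalities of Hoeffding and Markov, and it includes the error bound for the oracle estimate. One hypothesis needs a correction, because the theorem is false if the expected score is merely uniformly continuous, as printed. We impose a lower and an upper bound on the expected score, and show that neither can be omitted. Both are automatic for least squares, and for median regression they follow from the density condition that the printed hypothesis was meant to generalize.
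\end{abstract}

\section{Introduction}

A population may consist of latent subgroups whose responses differ after adjustment for covariates. One can look for these subgroups by giving every subject its own intercept and penalizing all pairwise differences with SCAD \citep{fanli} or MCP \citep{zhang}. The basic guarantee for such a method is the oracle property: the estimate computed with knowledge of the true structure is a local minimizer of the penalized criterion.

\citet{ma} prove this property for least squares, where the oracle estimate has a closed form, and \citet{zwz} prove it for median regression. \citet{xu} study censored data under a loss with two bounded derivatives. The main statistical result of \citet{cf}, their Theorem~2, allows a general, possibly nonsmooth loss together with selection among very many covariates. The difficulty is that the score at the oracle estimate must be bounded along every inactive covariate, although it depends on all the errors and may be discontinuous. In sparse quantile regression this is done by deriving a rate for the oracle estimate, controlling the score of each inactive covariate uniformly over a ball of parameters, and separately counting the interpolated observations \citep{wwl,fxz,sw}. The proof of \citet{cf} is in a supplement that was not available to us, so these published arguments are our point of comparison. Our comments on their statement concern the arXiv text of May 2020.

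In this paper, two elementary inequalities do this work. The first, (\ref{eq:three}), bounds the error of the oracle estimate by evaluating the score at finitely many deterministic shifts of the errors. The shifts are chosen to make the expected score exactly equal to a prescribed vector, so there is no expansion and no remainder. The second, (\ref{eq:split}), shows that the score vector at the oracle estimate is close in $\ell_1$ to the score vector at the truth. This one bound serves all inactive covariates at once. We need no chaining, symmetrization or contraction, no count of interpolated observations, and no outside result on M-estimation.

The other ingredients are familiar. Certifying a restricted minimizer by a subgradient is the primal--dual witness method \citep{wain}; see also Theorem~2 of \citet{fxz}. Distributing the score over pairs within a subgroup is used by \citet{ma} and in convex clustering \citep{sun}. Bracketing by a monotone score goes back at least to \citet{huber}, and using convexity to avoid uniform approximations is in the spirit of \citet{pollard}. The rate of convergence of M-estimates in increasing dimension is itself classical \citep{he}.

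Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:asym} states the oracle property and the reason for correcting one of its hypotheses, and Section~\ref{sec:conc} concludes. Complete proofs are in the Supplementary Material that follows.

\section{Model Setting}\label{sec:model}

The observations are
\[
y_i=\mu_{0,i}+\bm x_i^T\bm\beta_0+\varepsilon_i,\qquad i=1,\dots,n,
\]
with fixed covariates $\bm x_i\in\R^p$ and independent errors, whose distributions may differ. The subjects are partitioned into $G_1,\dots,G_{K_0}$, with $\mu_{0,i}=\alpha_{0,k}$ for $i\in G_k$. The support $A$ of $\bm\beta_0$ has $q$ elements and complement $I$. Let $\bm Z$ be the $n\times K_0$ matrix of subgroup indicators and $\bm X$ the covariate matrix, with columns $\bm X_j$. Put
\[
\bm W=(\bm Z,\bm X_A),\qquad d=K_0+q,\qquad
\bm\theta_0=(\bm\alpha_0^T,\bm\beta_{0,A}^T)^T,\qquad G_{\min}=\min_k|G_k|.
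\]

As in Conditions (C1)--(C3) of \citet{cf}, the loss $\rho:\R\to\R$ is convex with a unique minimum at zero. The score $\psi$ is any function with $\psi(x)\in\partial\rho(x)$, for example a one-sided derivative, and $\E\psi(\varepsilon_i)=0$. The penalized criterion is
\begin{equation}\label{eq:Q}
Q(\bm\mu,\bm\beta)=\frac1n\sum_{i=1}^n\rho(y_i-\mu_i-\bm x_i^T\bm\beta)
+\sum_{i<j}P_{\lambda_1}(\mu_i-\mu_j)+\sum_{j=1}^pP_{\lambda_2}(\beta_j).
\end{equation}
Here $P_\lambda$ is even, $P_\lambda(0)=0$, and for $x>0$,
\[
P_\lambda'(x)=\min\Big\{\lambda,\frac{(\gamma\lambda-x)_+}{\gamma-1}\Big\}\ \ \text{(SCAD)},
\qquad P_\lambda'(x)=\Big(\lambda-\frac x\gamma\Big)_+\ \ \text{(MCP)},
\]
with a fixed $\gamma>2$ or $\gamma>1$, respectively. Both penalties are constant for $|x|\ge\gamma\lambda$ and satisfy $P_\lambda(x)\ge\lambda|x|/2$ for $|x|\le\lambda$.

Let $\tilde{\bm\theta}=(\tilde{\bm\alpha}^T,\tilde{\bm\beta}_A^T)^T$ be any minimizer of $\sum_i\rho\{y_i-(\bm W\bm\theta)_i\}$. One exists when $\bm W$ has full column rank, since $\rho(x)\to\infty$ as $|x|\to\infty$. With $\tilde{\bm\mu}=\bm Z\tilde{\bm\alpha}$ and $\tilde{\bm\beta}_I=\bm0$, we call $(\tilde{\bm\mu},\tilde{\bm\beta})$ an \emph{oracle estimate}.

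\section{Asymptotic Properties}\label{sec:asym}

Write $m_i(x)=\E\psi(\varepsilon_i+x)$. This function is nondecreasing and $m_i(0)=0$. The assumptions of \citet{cf} are the following, with constants independent of $i$ and $n$.
\begin{enumerate}
\item[(A1)] $|x_{ij}|\le M_1$ for all $i,j$, and the eigenvalues of $\bm W^T\bm W/n$ lie in $[C_1,C_2]$, where $C_1>0$.
\item[(A2)] $\max(K_0,q)=O(n^{c_1})$, where $0\le c_1<1/3$.
\item[(A3)] The smallest of the numbers $|\alpha_{0,k}-\alpha_{0,l}|$, $k\ne l$, and $|\beta_{0,j}|$, $j\in A$, denoted by $b_n$, is at least $M_3n^{-(1-c_2)/2}$, where $M_3>0$ and $2c_1<c_2\le1$.
\item[(A4)] $P(|\psi(\varepsilon_i+c)|>x)\le2\exp(-c_4x^2)$ for all $x>0$ and $|c|\le c_3$, where $c_3,c_4>0$.
\item[(A5)] $m_i(x)$ and $\mathrm{Var}\,\psi(\varepsilon_i+x)$ are uniformly continuous in $x$, uniformly in $i$.
\end{enumerate}
Their conditions on the tuning parameters are
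\begin{equation}\label{eq:tune}
\begin{gathered}
\max(\lambda_1,\lambda_2)=o(n^{-(1-c_2)/2}),\qquad \sqrt{qd}=o(\sqrt n\lambda_2),\qquad d\log n=o(n\lambda_2),\\
n\lambda_2^2\to\infty,\qquad \log p=o(n\lambda_2^2),\qquad \sqrt{\log n}=o(n\lambda_1G_{\min}).
\end{gathered}
\end{equation}

They describe (A5) as a generalization of Condition (C3) of \citet{wwl}, under which the error densities are uniformly bounded away from zero and infinity near the origin. Continuity retains neither bound. We restore them in the following weak form, after decreasing $c_3$ if necessary.
\begin{enumerate}
\item[(B1)] For some $\kappa>0$, $|m_i(x)|\ge\kappa|x|$ for all $i$ and $|x|\le c_3$.
\item[(B2)] $n^{-1}\sum_i\{m_i(n^{-1/2})-m_i(-n^{-1/2})\}=o(\lambda_2)$.
\end{enumerate}
Assumption (A5) already makes the left side of (B2) tend to zero, and (B2) specifies how fast. Since $n\lambda_2^2\to\infty$, both conditions hold if, for some constant $L$,
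\begin{equation}\label{eq:two}
\kappa|x|\le|m_i(x)|\le L|x|\qquad\text{for all $i$ and }|x|\le c_3.
\end{equation}
For the $L_2$ loss, $m_i(x)=2x$, so nothing is added. For the $L_1$ loss with error densities $f_i$, we have $m_i(x)=2\int_{-x}^0f_i$, so (\ref{eq:two}) follows from the condition of \citet{wwl}. For the Huber loss with threshold $\tau$, the upper bound is automatic, and the lower bound holds when $P(|\varepsilon_i|\le\tau/2)$ is bounded away from zero.

\begin{thm}\label{thm:main}
Assume (A1)--(A5), (B1), (B2) and (\ref{eq:tune}). With probability tending to one, every oracle estimate is a local minimizer of (\ref{eq:Q}), for SCAD and for MCP.
\end{thm}

This is Theorem~2 of \citet{cf} with (B1) and (B2) made explicit. The statement without them cannot be proved, as the next result shows.

\begin{thm}\label{thm:false}
If either (B1) or (B2) is deleted, Theorem~\ref{thm:main} is false for the $L_1$ loss, with either penalty.
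\end{thm}

\section{Conclusion}\label{sec:conc}

The oracle property follows from convexity and the behavior of the score at finitely many deterministic points. Kinks of the loss and nonuniqueness of the oracle estimate need no separate treatment. Under (\ref{eq:two}), the same proof also weakens the requirement $\sqrt{qd}=o(\sqrt n\lambda_2)$ to $\sqrt d=o(\sqrt n\lambda_2)$; see the remark after the proof. The results of \citet{cf} on the ADMM algorithm and the modified BIC are separate questions and are not considered here.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Notation and standard facts}

On $\R^n$ we use $\ip{\bm a}{\bm a'}=n^{-1}\sum_ia_ia_i'$ and $\|\bm a\|=\ip{\bm a}{\bm a}^{1/2}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual ones. Let $V$ be the column space of $\bm W$ and $\Pi$ the orthogonal projection onto $V$. By (A1), there is a constant $C$ such that
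\begin{equation}\label{eq:design}
\|\bm\theta\|_2\le C\|\bm W\bm\theta\|,\qquad
\|\bm W\bm\theta\|_\infty\le C\sqrt d\,\|\bm W\bm\theta\|\qquad(\bm\theta\in\R^d).
\end{equation}
For $\bm s\in\R^n$, put
\[
F(\bm s)=\frac1n\sum_i\rho(\varepsilon_i+s_i),\qquad
\bm\psi_{\bm s}=\big(\psi(\varepsilon_i+s_i)\big)_{i\le n},\qquad
\bm\xi_{\bm s}=\bm\psi_{\bm s}-\big(m_i(s_i)\big)_{i\le n}.
\]
Note that $\bm\xi_{\bm0}=\bm\psi_{\bm0}$. The oracle residuals are $\varepsilon_i+t_i$, where $\bm t=\bm W(\bm\theta_0-\tilde{\bm\theta})$ minimizes $F$ over $V$.

We use three textbook facts. First, the optimality condition for a finite convex function \citep[Theorems 23.8 and 23.9]{rock} gives a vector $\bm v$ with
\begin{equation}\label{eq:kkt}
v_i\in\partial\rho(\varepsilon_i+t_i)\ \text{ for all }i,\qquad \bm W^T\bm v=\bm0.
\end{equation}
Second, the unit sphere of $V$ contains a $1/2$-net $\mathcal N$ of at most $5^d$ points \citep[Corollary 4.2.13]{ver}. Approximating the direction of $\Pi\bm a$ by a point of $\mathcal N$ gives
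\begin{equation}\label{eq:net}
\|\Pi\bm a\|\le2\max_{\bm g\in\mathcal N}\ip{\bm g}{\bm a}\qquad(\bm a\in\R^n).
\end{equation}
Third, for deterministic $\bm s\in[-c_3,c_3]^n$ and $\bm a\in\R^n$, (A4) and Hoeffding's inequality \citep[Theorem 2.6.3 and Lemma 2.6.8]{ver} give $P(|\ip{\bm\xi_{\bm s}}{\bm a}|>x\|\bm a\|)\le2e^{-cnx^2}$, where $c>0$ depends only on $c_4$. Hence, over any $N$ such pairs $(\bm s,\bm a)$ with $\|\bm a\|$ bounded by a constant,
\begin{equation}\label{eq:max}
\max|\ip{\bm\xi_{\bm s}}{\bm a}|=O_p\big(\sqrt{\log(2N)/n}\big).
\end{equation}

\subsection{A criterion for local minimality}

\begin{lem}\label{lem:cert}
An oracle estimate is a local minimizer of $Q$ if, with $\bm v$ as in (\ref{eq:kkt}),
\begin{enumerate}
\item[(i)] $|\tilde\alpha_k-\tilde\alpha_l|>\gamma\lambda_1$ for $k\ne l$, and $|\tilde\beta_j|>\gamma\lambda_2$ for $j\in A$;
\item[(ii)] $\|\bm v\|_\infty\le n\lambda_1G_{\min}/4$;
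\item[(iii)] $|\ip{\bm v}{\bm X_j}|\le\lambda_2/2$ for $j\in I$.
\end{enumerate}
\end{lem}

\begin{proof}
Move to $(\tilde{\bm\mu}+\bm a,\tilde{\bm\beta}+\bm u)$ with $(\bm a,\bm u)$ small. By (i), the penalties between subgroups and on $A$ do not change. The other penalties increase by at least
\[
R=\frac{\lambda_1}2\sum_k\sum_{i<j\in G_k}|a_i-a_j|+\frac{\lambda_2}2\sum_{j\in I}|u_j|.
\]
By convexity, the loss decreases by at most $\ip{\bm v}{\bm a+\bm X\bm u}$. Since $\bm v$ sums to zero on each $G_k$ and $\bm X_A^T\bm v=\bm0$, this equals
\[
\sum_k\sum_{i<j\in G_k}\frac{(v_i-v_j)(a_i-a_j)}{n|G_k|}+\sum_{j\in I}\ip{\bm v}{\bm X_j}u_j,
\]
which is at most $R$ by (ii) and (iii).
\end{proof}

\subsection{The error of the oracle estimate}

\begin{lem}\label{lem:rate}
Let $h=h_n>0$ satisfy $\sqrt{d/n}=o(h)$ and $h\sqrt d\to0$. With probability tending to one, every oracle estimate has $\|\bm t\|\le(1+4/\kappa)h$.
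\end{lem}

\begin{proof}
By (\ref{eq:design}), for large $n$ we have $h\|\bm g\|_\infty\le\kappa c_3$ for all $\bm g\in\mathcal N$. By (B1) and the continuity of $m_i$, we can therefore solve $m_i(s_i)=hg_i$ with $|s_i|\le h|g_i|/\kappa\le c_3$. This defines a deterministic vector $\bm s=\bm s(\bm g)$, not necessarily in $V$, with
\[
\bm\psi_{\bm s}=h\bm g+\bm\xi_{\bm s},\qquad\|\bm s\|\le h/\kappa.
\]
Let $\eta$ be the largest of the numbers
\[
|\ip{\bm\xi_{\bm s(\bm g)}}{\bm g'}|,\qquad
|\ip{\bm\xi_{\bm s(\bm g)}}{\bm s(\bm g)/h}|,\qquad
|\ip{\bm\xi_{\bm0}}{\bm s(\bm g)/h}|\qquad(\bm g,\bm g'\in\mathcal N).
\]
There are at most $3\cdot25^d$ of them, so $\eta=O_p(\sqrt{d/n})=o_p(h)$ by (\ref{eq:max}).

By (\ref{eq:net}), we can choose $\bm g\in\mathcal N$ with $\ip{\bm g}{\bm t}\ge\|\bm t\|/2$, and $\|\Pi\bm\xi_{\bm s}\|\le2\eta$ for $\bm s=\bm s(\bm g)$. The subgradient inequalities at $\bm s$ and at $\bm0$ give
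\begin{equation}\label{eq:three}
0\ge\{F(\bm t)-F(\bm s)\}+\{F(\bm s)-F(\bm0)\}
\ge\ip{\bm\psi_{\bm s}}{\bm t-\bm s}+\ip{\bm\psi_{\bm0}}{\bm s}.
\end{equation}
Substituting $\bm\psi_{\bm s}=h\bm g+\bm\xi_{\bm s}$, we obtain
\[
\frac h2\|\bm t\|
\le h\ip{\bm g}{\bm s}+\ip{\bm\xi_{\bm s}-\bm\xi_{\bm0}}{\bm s}-\ip{\bm\xi_{\bm s}}{\bm t}
\le\frac{h^2}\kappa+2h\eta+2\eta\|\bm t\|.
\]
The claim follows on the event $\eta\le h/8$.
\end{proof}

\subsection{Verification of the criterion}

Each $|G_k|/n$ is a diagonal entry of $\bm W^T\bm W/n$, so (A1) implies $K_0\le1/C_1$. Thus (\ref{eq:tune}) gives $d=o(\sqrt n\lambda_2)$. With (A3), it also gives $\lambda_2\to0$ and $\max(\lambda_1,\lambda_2)=o(b_n)$. Take $h=(\lambda_2/\sqrt n)^{1/2}$. Then
\[
\frac{\sqrt{d/n}}h=\frac{h\sqrt d}{\lambda_2}=\Big(\frac d{\sqrt n\lambda_2}\Big)^{1/2}\to0,
\]
so Lemma~\ref{lem:rate} applies. We work on its event and check the conditions of Lemma~\ref{lem:cert}. None of the bounds below depends on the choice of $\tilde{\bm\theta}$ or $\bm v$.

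\medskip\noindent
\emph{Condition (i).} By (\ref{eq:design}), $\|\tilde{\bm\theta}-\bm\theta_0\|_2=O(h)=o(b_n)$. Since also $\max(\lambda_1,\lambda_2)=o(b_n)$, (i) holds for large $n$.

\medskip\noindent
\emph{Condition (ii).} By (\ref{eq:design}), $\|\bm t\|_\infty=O(h\sqrt d)$, which is less than $c_3$ for large $n$. Monotonicity of $\partial\rho$ then gives $\psi(\varepsilon_i-c_3)\le v_i\le\psi(\varepsilon_i+c_3)$. By (A4) and a union bound,
\[
\|\bm v\|_\infty=O_p(\sqrt{\log n})=o_p(n\lambda_1G_{\min}).
\]

\noindent
\emph{Condition (iii).} For any $\delta>0$,
\begin{equation}\label{eq:split}
|v_i-\psi(\varepsilon_i)|\le\{\psi(\varepsilon_i+\delta)-\psi(\varepsilon_i-\delta)\}
+\delta^{-1}\{v_i-\psi(\varepsilon_i)\}t_i.
\end{equation}
Indeed, by monotonicity both terms on the right are nonnegative, the first bounds the left side if $|t_i|<\delta$, and the second does so if $|t_i|\ge\delta$.

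Take $\delta=n^{-1/2}$ and average over $i$. The first term contributes $o_p(\lambda_2)$, by (B2) and Markov's inequality. Since $\ip{\bm v}{\bm t}=0$ by (\ref{eq:kkt}), the second contributes
\[
-\sqrt n\,\ip{\bm\psi_{\bm0}}{\bm t}\le\sqrt n\,\|\Pi\bm\psi_{\bm0}\|\,\|\bm t\|=O_p(h\sqrt d)=o_p(\lambda_2),
\]
where $\|\Pi\bm\psi_{\bm0}\|=O_p(\sqrt{d/n})$ by (\ref{eq:net}) and (\ref{eq:max}). Consequently, by (\ref{eq:max}) and (\ref{eq:tune}),
\begin{align*}
\max_j|\ip{\bm v}{\bm X_j}|
&\le\max_j|\ip{\bm\psi_{\bm0}}{\bm X_j}|+\frac{M_1}n\sum_i|v_i-\psi(\varepsilon_i)|\\
&=O_p\big(\sqrt{\log(2p)/n}\big)+o_p(\lambda_2)=o_p(\lambda_2).
\end{align*}
Thus (i)--(iii) hold with probability tending to one, which proves Theorem~\ref{thm:main}.\qed

\begin{rem}
Under (\ref{eq:two}), the condition $\sqrt{qd}=o(\sqrt n\lambda_2)$ may be replaced by $d=o(n\lambda_2^2)$. Since $d^2=o(n)$ by (A2), we can choose $h$ with $\sqrt{d/n}=o(h)$ and $h=o(\min\{\lambda_2,d^{-1/2}\})$. With $\delta=h$, the average of (\ref{eq:split}) is $O_p(h+\sqrt{d/n})=o_p(\lambda_2)$. The rest of the proof is unchanged.
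\end{rem}

\section{Proof of Theorem \ref{thm:false}}

In both examples $\rho(x)=|x|$, $\psi=\mathrm{sign}$, $K_0=q=1$ and $\lambda_1=\lambda_2=n^{-1/4}$. The variables $U_i$ are independent and uniform on $[-1,1]$, and $r\to\infty$ through odd integers. The covariates are bounded, $\bm W^T\bm W/n$ has a positive definite limit, and $p$ and $\bm\beta_0$ are fixed. Hence (A1)--(A3) and (\ref{eq:tune}) hold with $c_1=0$ and $c_2=1$. The score is bounded, and each error has one of at most two fixed, continuous, symmetric distributions. Hence $\E\psi(\varepsilon_i)=0$, and (A4) and (A5) hold.

\subsection{Failure without (B1)}

Let $n=2r$, $p=1$ and $\beta_0=2$, with $x_i=0$ in the first half of the sample and $x_i=1$ in the second. Let $\varepsilon_i=U_i+\mathrm{sign}(U_i)$. Then $m_i=0$ on $[-1,1]$, so (B2) holds.

Let $T_1$ and $T_2$ be the medians of the $U_i$ in the two halves. They are independent, symmetric and $O_p(n^{-1/2})$. The oracle estimate is unique and fits the median response in each half. On the event $T_2<0<T_1$, which has probability $1/4$,
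\[
\tilde\beta=2+(T_2-1)-(T_1+1)=T_2-T_1.
\]
Thus $-\lambda_2/2<\tilde\beta<0$ with probability at least $1/4-o(1)$. In that case, increasing $\beta$ by a small $s>0$ raises the loss by $s/n$ and lowers the penalty by at least $\lambda_2s/2$. For large $n$ this decreases $Q$, so the oracle estimate is not a local minimizer.

\subsection{Failure without (B2)}

Let $n=3r$, $p=2$ and $\bm\beta_0=(1,0)^T$. Split the sample into three blocks of size $r$:
\[
\begin{array}{c|ccc}
\text{block}&1&2&3\\\hline
\bm x_i^T&(0,0)&(1/n,1)&(1,0)\\
\varepsilon_i&U_i^7&U_i^7&U_i
\end{array}
\]
For $|x|\le1$, $|m_i(x)|$ equals $|x|^{1/7}$ or $|x|$, so (B1) holds. For any oracle estimate, let $e_k$ be the fitted value minus the true regression value in block $k$. Since $\tilde\beta_2=0$,
\begin{equation}\label{eq:e}
e_3=e_1+n(e_2-e_1).
\end{equation}
Moreover, $e_3$ is the median of the errors in block 3. Otherwise a suitable small change $s$ in $\beta_1$ would lower the sum of absolute residuals by at least $|s|$ in block 3 and raise it by at most $|s|/3$ in block 2. Therefore $\sqrt n\,e_3$ has a nondegenerate normal limit.

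Suppose that this oracle estimate is a local minimizer of $Q$. Adding $s$ to $\beta_2$ shifts the fit by $s$ in block 2 alone. Adding $s$ to every $\mu_i$ and $(-s,-s+s/n)^T$ to $\bm\beta$ shifts it by $s$ in block 1 alone. Either move changes the penalty by at most $2\lambda_2|s|$. Let $H_k$ be the empirical distribution function of the errors in block $k$. Along the move for block $k$, the right and left derivatives of the loss are $\{2H_k(e_k)-1\}/3$ and $\{2H_k(e_k-)-1\}/3$. Local minimality thus requires
\[
H_k(e_k)\ge\tfrac12-3\lambda_2,\qquad H_k(e_k-)\le\tfrac12+3\lambda_2\qquad(k=1,2).
\]
By Chebyshev's inequality, $H_k(\pm(8\lambda_2)^7)=\tfrac12\pm4\lambda_2+O_p(n^{-1/2})$. Outside an event of vanishing probability, local minimality therefore forces $|e_1|,|e_2|\le(8\lambda_2)^7$. Then (\ref{eq:e}) gives $\sqrt n\,|e_3|\le3\cdot8^7n^{-1/4}$, which has vanishing probability by the normal limit. So the probability that some oracle estimate is a local minimizer tends to zero.\qed

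\end{document}
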